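\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\So}{\Sigma_{obs}}
\newcommand{\Soh}{\hat\Sigma_{obs}}

\title{A least-squares proof of the convergence rate for PCA-based removal of latent confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to protect a Gaussian graphical model from latent confounding is to subtract the leading principal component from the sample covariance matrix before estimating the graph (PCA+GGM). Wang, Franks and Oh bounded the entrywise error of the corrected matrix by combining imported estimates for sample covariances, eigenvalues and eigenvectors. We prove their main theorem from first principles in about a page. The proof uses the least-squares property of the leading component twice, and then applies a chi-square tail bound along one random vector. It needs no eigenvalue or eigenvector perturbation theorem and no covering net. It gives explicit constants and shows that two of the original assumptions are unnecessary. The same two lemmas also yield the faster rate for incoherent confounders.
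\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of genes, brain regions and stocks are often estimated with Gaussian graphical models (GGM), whose edges are the nonzero off-diagonal entries of a precision matrix $\Omega=\Sigma^{-1}$. Batch effects, market trends and other unobserved factors interfere with this task, because they change the covariance of the data to
\[
\So=\Sigma+L_\Sigma ,
\]
where $L_\Sigma$ is positive semidefinite and of low rank. One remedy is to fit a sparse plus low-rank precision matrix \citep{CPW}. Another, called PCA+GGM, deletes the leading principal components and fits a GGM to what remains \citep{Parsana}. The same deletion is studied for covariance estimation by \citet{FLM} and \citet{Shah}.

The main theorem of \citet[Theorem 1]{WFO} is a non-asymptotic bound on the entrywise error left after this deletion. Their proof takes the deleted component apart into an eigenvalue and an eigenvector, quotes a bound for each, and reassembles the pieces. We keep the component whole and treat it as a least-squares fit.

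Our contributions are the following.
\begin{itemize}
\item We prove the main theorem from two short lemmas, both proved in full. The only background needed is the spectral theorem, the Cauchy--Schwarz and Markov inequalities, and the moment generating function of the chi-square law. Both lemmas are estimates of a known kind, and Section~\ref{sec:compare} credits the ideas behind them. Our claim is the economy of the proof.
\item From the same lemmas we derive the faster rate of \citet[Theorem 2]{WFO}, without effective-rank concentration or an $\ell_\infty$ eigenvector perturbation theorem. We also recover their bounds for the precision matrix, one of which needs a corrected tuning parameter.
\end{itemize}

Section~\ref{sec:setup} describes the model and the theorem to be proved. Section~\ref{sec:theory} gives the results and compares the argument with earlier ones. The two lemmas and the remaining proofs are in Appendix~\ref{app}.

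Our notation is as follows. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm. For a matrix $M$, we write $\|M\|_2$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $\|M\|_\infty=\max_{i,j}|M_{ij}|$, $\|M\|_1=\sum_{i,j}|M_{ij}|$ and $\|M\|_{L_1}=\max_j\sum_i|M_{ij}|$. Thus $\|M\|_\infty\le\|M\|_2\le\|M\|_F$. We put $\langle M,N\rangle=\mathrm{Tr}(M^\T N)$. The eigenvalues of a symmetric $M$ are $\lambda_1(M)\ge\dots\ge\lambda_p(M)$. A \emph{leading eigencomponent} of $M$ is any matrix $\lambda_1(M)xx^\T$ with $x$ a unit eigenvector for $\lambda_1(M)$. Ties are allowed.

\section{Problem setup and review}\label{sec:setup}

\subsection{PCA+GGM}

Let $p\ge2$ and let $\Sigma\in\mathbb R^{p\times p}$ be positive definite. We observe
\begin{equation}\label{eq:model}
X_{obs}^{(i)}=X^{(i)}+\sigma vZ^{(i)},\qquad i\in\{1,\dots,n\},
\end{equation}
where the $X^{(i)}\sim N(0,\Sigma)$ and $Z^{(i)}\sim N(0,1)$ are all independent. As in \citet{WFO}, $v$ is a unit eigenvector of $\Sigma$ for $\lambda_k(\Sigma)$, and $\sigma^2>\lambda_1(\Sigma)$.

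Write $\lambda_j$ for the eigenvalues of $\So=\Sigma+\sigma^2vv^\T$, and let $\nu=\lambda_1-\lambda_2$. Then $\lambda_1=\lambda_k(\Sigma)+\sigma^2$, with eigenvector $v$, and
\[
\So=L+B,\qquad L=\lambda_1vv^\T,\qquad B=\Sigma-\lambda_k(\Sigma)vv^\T .
\]
Here $B$ is positive semidefinite, $Bv=0$, and $0<\|B\|_2=\lambda_2<\lambda_1$.

Let $\Soh=n^{-1}\sum_iX_{obs}^{(i)}X_{obs}^{(i)\T}$, and let $\hat L=\hat\lambda_1uu^\T$ be a leading eigencomponent of $\Soh$. PCA+GGM passes the matrix
\[
\hat\Sigma=\Soh-\hat L
\]
to a sparse precision matrix estimator. We denote the two sampling errors by
\[
E=\Soh-\So,\qquad D=\hat L-L .
\]

\subsection{The theorem of Wang, Franks and Oh}

Theorem 1 of \citet{WFO} assumes model \eqref{eq:model} together with
\begin{equation}\label{eq:hyp}
n\ge p,\qquad 0<\epsilon\le\lambda_p\le\lambda_1\le\frac1\epsilon,\qquad
\|\Sigma\|_2\sqrt{\frac{\nu+1}{\nu^2}}\sqrt{\frac pn}\le\frac1{128}.
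\end{equation}
It concludes that, with probability greater than $1-C_4/p$,
\begin{equation}\label{eq:wfo}
\|\hat\Sigma-\Sigma\|_\infty\le C_1\sqrt{\frac{\ln p}{n}}+C_2\sqrt{\frac{\nu+1}{\nu^2}}\sqrt{\frac pn}+C_3\sqrt{\frac pn}+\lambda_k(\Sigma)\|vv^\T\|_\infty ,
\end{equation}
where the constants may depend on $\epsilon$. The vector called $\theta_1$ in that paper is $\pm v$.

\section{Theoretical analysis and comparison of proofs}\label{sec:theory}

\subsection{Convergence analysis of PCA+GGM}

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, suppose that $n\ge p$. Then, with probability at least $1-2e^{-p}$,
\begin{equation}\label{eq:main}
\|\hat\Sigma-\Sigma\|_\infty\le324\,\frac{\lambda_1^2}{\nu}\sqrt{\frac pn}+\lambda_k(\Sigma)\|vv^\T\|_\infty .
\end{equation}
In particular, under \eqref{eq:hyp} the bound \eqref{eq:wfo} holds with $C_2=324/\epsilon^2$, $C_4=2$ and any $C_1,C_3\ge0$.
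\end{theorem}

\begin{proof}
By the definitions,
\begin{equation}\label{eq:decomp}
\hat\Sigma-\Sigma=E-D-\lambda_k(\Sigma)vv^\T .
\end{equation}
Lemmas~\ref{lem:ls} and~\ref{lem:test} in Appendix~\ref{app} give
\[
\|D\|_F\le2\sqrt2\,\frac{\lambda_1}{\nu}\|E\|_2,\qquad \|E\|_2\le81\lambda_1\sqrt{\frac pn},
\]
the first always and the second with probability at least $1-2e^{-p}$. Since $\nu\le\lambda_1$, we have $\|E-D\|_\infty\le4(\lambda_1/\nu)\|E\|_2$, and \eqref{eq:main} follows. For the last claim, use $\lambda_1\le1/\epsilon$, $1/\nu\le\sqrt{(\nu+1)/\nu^2}$ and $e^{-p}<1/p$.
\end{proof}

Neither the lower bound on $\lambda_p$ nor the last condition in \eqref{eq:hyp} was used. The first term of \eqref{eq:main} is sampling error. The second is the part of $\Sigma$ that is deleted along with the confounder. Both become smaller when the confounder is spread over all coordinates.

\begin{theorem}\label{thm:inc}
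For each $K\ge1$ there is a constant $C$, depending only on $K$, with the following property. In model \eqref{eq:model}, suppose that
\[
\|\Sigma\|_2\le K,\qquad\|v\|_\infty\le\frac K{\sqrt p},\qquad\lambda_1\le K\min\{p,\nu\},\qquad\nu\ge Cp\sqrt{\frac{\ln p}n}.
\]
Then, with probability at least $1-4/p^2$,
\begin{equation}\label{eq:inc}
\|\hat\Sigma-\Sigma\|_\infty\le C\Big(\sqrt{\frac{\ln p}n}+\frac1p\Big).
\end{equation}
\end{theorem}

\begin{proof}
We insert the two lemmas into the equation $\Soh u=\hat\lambda_1u$. See Appendix~\ref{app}.
\end{proof}

This contains Theorem 2 of \citet{WFO}, whose assumptions include $\lambda_1\le1/\epsilon$, $\lambda_1\asymp\nu\gg p\sqrt{\ln p/n}$ and the same bound on $\|v\|_\infty$. Our version also allows $\lambda_1$ to grow with $p$, and it allows $n<p$.

To estimate the graph, let $\hat\Omega_1$ be the CLIME estimator of \citet{CLL}, which minimizes $\|W\|_1$ subject to $\|\hat\Sigma W-I\|_\infty\le\tau$. Symmetrize it to $\hat\Omega$ by keeping, of the entries $(i,j)$ and $(j,i)$, the one of smaller magnitude.

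\begin{theorem}\label{thm:clime}
Suppose that $\|\Omega\|_{L_1}\le M_0$. Let $b$ be the right side of \eqref{eq:main} or \eqref{eq:inc}, and choose $\tau\ge M_0b$. Under the assumptions of the corresponding theorem, and with the probability stated there,
\[
\|\hat\Omega-\Omega\|_\infty\le2M_0\tau .
\]
\end{theorem}

\begin{proof}
The argument is that of \citet[Theorem 6]{CLL}. It is written out in Appendix~\ref{app}.
\end{proof}

This gives the first part of Theorem 3 of \citet{WFO}. Their second part takes $\tau$ proportional to $M_0\sqrt{\ln p/n}$, without the term $1/p$ of \eqref{eq:inc}. That term cannot be dropped. Since $u^\T\hat\Sigma=0$, every feasible $W$ satisfies
\[
\|u\|_\infty=\|u^\T(\hat\Sigma W-I)\|_\infty\le\tau\|u\|_1\le p\tau\|u\|_\infty ,
\]
so the program has no feasible point when $\tau<1/p$.

\subsection{Generalizations}

The proof of Theorem~\ref{thm:main} extends in two directions.
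\begin{itemize}
\item \emph{Higher rank and arbitrary loadings.} Let $\So$ be any positive definite covariance matrix with $\lambda_r>\lambda_{r+1}$. Let $L$ and $\hat L$ be the sums of the first $r$ eigencomponents of $\So$ and $\Soh$, and put $B=\So-L$. For a positive semidefinite matrix, such a sum is a nearest matrix of rank at most $r$ in Frobenius norm \citep{EY}. The proof of Lemma~\ref{lem:ls} therefore applies with $\rho=\lambda_{r+1}/\lambda_r$ and $\operatorname{rank}D\le2r$. For $n\ge p$ we obtain, with probability at least $1-2e^{-p}$,
\[
\|\hat\Sigma-B\|_2\le324\sqrt r\,\frac{\lambda_1\lambda_r}{\lambda_r-\lambda_{r+1}}\sqrt{\frac pn}.
\]
The remaining error $B-\Sigma$ is not random. See \citet[Proposition 1]{Shah} for a bound on it.

\item \emph{Sub-Gaussian data.} Normality enters only through the scalar bound \eqref{eq:chi} below. Suppose instead that the observations are i.i.d.\ and centered with covariance $\So$, and that $\xi=(x^\T X_{obs})^2/(x^\T\So x)$ satisfies $\mathbb Ee^{\xi/\kappa}\le2$ for every $x\ne0$. Then $\mathbb E\xi^j\le2\,j!\,\kappa^j$, so $\ln\mathbb Ee^{s(\xi-1)}\le4\kappa^2s^2$ for $|s|\le1/(2\kappa)$. Taking $s=\pm\sqrt{m/n}/(2\kappa)$ gives \eqref{eq:chi} with $9\kappa$ in place of $9$. Hence \eqref{eq:main} holds with $324\kappa$ in place of $324$.
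\end{itemize}

\subsection{Comparison with earlier proofs}\label{sec:compare}

\citet{WFO} prove \eqref{eq:wfo} by splitting $D$ into three terms and using four outside results. These are an entrywise concentration bound \citep[Lemma A.3]{BL}, Weyl's inequality, a spectral norm bound \citep[Theorem 6.5]{Wainwright}, and an adaptation of an eigenvector bound for the spiked model \citep[Corollary 8.7]{Wainwright}. The last of these is responsible for the condition involving $1/128$. Their Theorem 2 draws in addition on \citet{KL} and \citet{FWZ}.

We know of no other published proof of \eqref{eq:wfo}. The shortest one we can assemble from standard results uses Weyl's inequality, the Davis--Kahan theorem in the form of \citet{YWS}, and the net bound for $\|E\|_2$. Table~\ref{tab} lists the steps of that route, once its citations are unpacked, beside ours.

\begin{table}[ht]
\centering\small
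\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
Reduction & Shortest standard route & This paper\\
\midrule
From $D$ to $\|E\|_2$ & Weyl's inequality for $\hat\lambda_1$; Davis--Kahan for the angle between $u$ and $v$; conversion of the angle to $uu^\T-vv^\T$; recombination & One least-squares inequality, used twice\\[4pt]
From $\|E\|_2$ to a chi-square tail & Construction of a net; packing bound for its size; approximation of the norm on the net; union bound & One random vector and the volume ratio of two balls\\
\bottomrule
\end{tabular}
\caption{The two reductions behind Theorem~\ref{thm:main}.}\label{tab}
\end{table}

Both of our steps build on earlier ideas. The first inequality in \eqref{eq:two} is the usual basic inequality of least squares. It is a standard tool when $B=0$; see the discussion in \citet{LHZ}. \citet{VL} use a related variational argument for principal subspaces. The second inequality in \eqref{eq:two} is a case of the inner product condition for low-rank matrices of \citet[Sections 2 and 5.1]{BH}. We obtain it in one line by the device of \citet[Section 4.8]{Federer}, which is to move a point along a normal for as long as its nearest point stays the same. The contraction bound of \citet[Lemma 4]{BH} would not suffice here, because it has $\|E\|_F$ in place of $\|E\|_2$ and so loses a factor of order $\sqrt p$.

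The two nested balls in Lemma~\ref{lem:test} appear in the net-free proof of \citet[Proposition 2]{Zhiv}. That proof follows the PAC-Bayesian method of Catoni and Oliveira, and uses a pair of random vectors and the variational formula for relative entropy. We replace this machinery by the pointwise inequality \eqref{eq:ball}.

\section{Conclusion}

The convergence rate of PCA+GGM rests on two elementary facts. The deleted component is a least-squares fit, and a random vector detects the spectral norm with probability at least $3^{-p}$. These facts give the main theorem of \citet{WFO} with fewer assumptions and an exponentially small failure probability. We have not tried to optimize the constants or the dependence on $\lambda_1$.

\appendix
\section{Proofs}\label{app}

Lemmas~\ref{lem:ls} and~\ref{lem:test} complete the proof of Theorem~\ref{thm:main}. The idea of the first is to lower the top eigenvalue of $\So$ until it ties with the second, and to use the least-squares property at the tie.

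\begin{lemma}\label{lem:ls}
For every sample, $\|D\|_F\le2\sqrt2\,(\lambda_1/\nu)\|E\|_2$.
\end{lemma}

\begin{proof}
For a positive semidefinite $M$, a unit vector $x$ and $t\ge0$,
\[
\|M-txx^\T\|_F^2=\|M\|_F^2-2t\,x^\T Mx+t^2 .
\]
Hence any leading eigencomponent of $M$ is nearest to $M$ among the matrices $txx^\T$.

Put $\rho=\lambda_2/\lambda_1\in(0,1)$. The matrix $\hat L$ is a leading eigencomponent of $L+B+E$, and $\rho L=\lambda_2vv^\T$ is a leading eigencomponent of $\rho L+B$. Comparing the first with $L$ and the second with $\rho\hat L$ gives
\[
\|B+E-D\|_F\le\|B+E\|_F,\qquad\|B\|_F\le\|B-\rho D\|_F .
\]
After squaring, these read
\begin{equation}\label{eq:two}
\|D\|_F^2\le2\langle B,D\rangle+2\langle E,D\rangle,\qquad2\langle B,D\rangle\le\rho\|D\|_F^2 .
\end{equation}
The symmetric matrix $D$ has at most two nonzero eigenvalues $d_1,d_2$. Since $1-\rho=\nu/\lambda_1$,
\[
\frac{\nu}{\lambda_1}\|D\|_F^2\le2\langle E,D\rangle\le2\|E\|_2(|d_1|+|d_2|)\le2\sqrt2\,\|E\|_2\|D\|_F .\qedhere
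\]
\end{proof}

\begin{lemma}\label{lem:test}
If $n\ge p$, then $\|E\|_2\le81\lambda_1\sqrt{p/n}$ with probability at least $1-2e^{-p}$.
\end{lemma}

\begin{proof}
For fixed $x\ne0$ we have $x^\T Ex=(x^\T\So x)(Y-n)/n$ with $Y\sim\chi_n^2$. For $|s|\le1/4$,
\[
\ln\mathbb Ee^{s(Y-n)}=-ns-\tfrac n2\ln(1-2s)\le\frac{ns^2}{1-2|s|}\le2ns^2 .
\]
Markov's inequality with $s=\pm\frac14\sqrt{m/n}$ gives, for $0<m\le n$,
\begin{equation}\label{eq:chi}
P\Big(|x^\T Ex|>9\,(x^\T\So x)\sqrt{m/n}\Big)\le2e^{m/8-9m/4}=2e^{-17m/8}.
\end{equation}

Now draw $x$ uniformly from the ball $\|x\|_2\le3$, independently of the sample. Given the sample, let $z$ be a unit eigenvector of $E$ with eigenvalue $\pm\|E\|_2$. The ball $\|x-2z\|_2\le1$ lies inside the larger ball, so $x$ falls in it with conditional probability $3^{-p}$. In that case $a=x^\T z$ satisfies $\|x\|_2^2\le4a-3$. Splitting $x$ along $z$ and $z^\perp$, we get
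\begin{equation}\label{eq:ball}
|x^\T Ex|\ge\big\{a^2-(\|x\|_2^2-a^2)\big\}\|E\|_2\ge\big\{2(a-1)^2+1\big\}\|E\|_2\ge\|E\|_2 .
\end{equation}
Thus, for $t=81\lambda_1\sqrt{p/n}$,
\[
3^{-p}\,P(\|E\|_2>t)\le P(|x^\T Ex|>t)\le2e^{-17p/8}.
\]
The last step is \eqref{eq:chi} with $m=p$, applied conditionally on $x$, together with $x^\T\So x\le9\lambda_1$. The lemma follows because $\ln3<9/8$.
\end{proof}

The rest of this appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
Put $\delta=\sqrt{\ln p/n}$, and let $\lesssim$ hide factors that depend on $K$ but not on $C$. Take $C\ge2K$. Since $Cp\delta\le\nu\le\lambda_1\le Kp$, we have $2\ln p\le n$.

The diagonal entries of $\So=B+L$ are at most $K+K^3$. Let $e_1,\dots,e_p$ be the standard basis. Apply \eqref{eq:chi} with $m=2\ln p$ to the $p^2$ nonzero vectors $e_i\pm e_j$ with $i\le j$, and use
\[
4E_{ij}=(e_i+e_j)^\T E(e_i+e_j)-(e_i-e_j)^\T E(e_i-e_j).
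\]
Outside an event of probability at most $2/p^2$, this and Lemma~\ref{lem:ls} give
\[
\|E\|_\infty\lesssim\delta,\qquad\|E\|_2\le p\|E\|_\infty\lesssim p\delta,\qquad\|D\|_F\lesssim p\delta .
\]
For $C$ large enough it follows that $\hat\lambda_1\ge v^\T\Soh v\ge\lambda_1-\|E\|_2\ge\lambda_1/2$.

Next we show that $\|Bu\|_2\lesssim\sqrt{p/n}$. For $n<p$ this holds because $\|B\|_2\le K$. For $n\ge p$, the relation $BL=0$ gives $\hat\lambda_1Bu=BDu$. By the two lemmas, $\|Bu\|_2\le2K\|D\|_F/\lambda_1\lesssim\sqrt{p/n}$ outside a further event of probability at most $2e^{-p}\le2/p^2$.

Let $c=v^\T u$ and $y=\hat\lambda_1(u-cv)$. Projecting the equation $\hat\lambda_1u=(L+B+E)u$ onto $v^\perp$ gives $y=Bu+Eu-(v^\T Eu)v$. Therefore
\[
\|y\|_\infty\le\|Bu\|_2+\sqrt p\,\|E\|_\infty+K\|E\|_2/\sqrt p\lesssim\sqrt p\,\delta .
\]
Substituting $u=cv+y/\hat\lambda_1$ in $D=\hat\lambda_1uu^\T-\lambda_1vv^\T$, we find
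\[
D=(v^\T Dv)\,vv^\T+c\,(vy^\T+yv^\T)+yy^\T/\hat\lambda_1 .
\]
Since $\lambda_1\ge p\delta$, this yields
\[
\|D\|_\infty\lesssim\frac{\|D\|_F}{p}+\frac{\|y\|_\infty}{\sqrt p}+\frac{\|y\|_\infty^2}{\lambda_1}\lesssim\delta .
\]
Finally $\lambda_k(\Sigma)\|vv^\T\|_\infty\le K^3/p$, so \eqref{eq:decomp} gives \eqref{eq:inc} for $C$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clime}]
Work on the event $\|\hat\Sigma-\Sigma\|_\infty\le b$. Then $\|\hat\Sigma\Omega-I\|_\infty\le bM_0\le\tau$, so $\Omega$ is feasible. The program separates over columns, and hence $\|\hat\Omega_1\|_{L_1}\le\|\Omega\|_{L_1}\le M_0$. The identity
\[
\hat\Omega_1-\Omega=\Omega\big\{(\hat\Sigma\hat\Omega_1-I)-(\hat\Sigma-\Sigma)\hat\Omega_1\big\}
\]
and the symmetry of $\Omega$ give $\|\hat\Omega_1-\Omega\|_\infty\le M_0(\tau+bM_0)\le2M_0\tau$. Each $\hat\Omega_{ij}$ equals $(\hat\Omega_1)_{ij}$ or $(\hat\Omega_1)_{ji}$, so $\hat\Omega$ satisfies the same bound.
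\end{proof}

\end{document}
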